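# Honest Confidence Intervals for Factor Forecasts with Unrestricted Idiosyncratic Elements: Exact Optimal Length in Large Gaussian Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence intervals for the best forecast $\mathbb E(y_{t+h}\mid x_t)$ in an approximate factor model whose target may depend on any number of idiosyncratic components. The data are Gaussian and geometrically mixing. The number of factors and bounds $a<b$ on the idiosyncratic eigenvalues are known. The number of predictors $N$ is polynomial in the sample size $T$ and at least of its order. The factors may be weak, with strength $\psi$ such that $N^{1-\psi}\log T/T\to0$. Using cross-fitted passes of the Three-Pass Regression Filter (3PRF), we construct an interval with uniform asymptotic coverage.

Our main result gives the optimal length, including its constant, when $N/T\to\infty$ and $\psi\ge1/4$. Let $\ell$ be the share of the factor forecast's error variance that the rest of the panel could predict, and let $r_k=(N/T)^{k/2}T^{-1/2}$. Suppose that $r_k\ll\ell\ll r_{k+1}$ for some $k\ge1$. In the worst case over models with a given spectral profile, the shortest honest interval is then determined by a moment problem with exactly $k$ constraints, and our interval attains it. For fixed $\ell$, this gives phase transitions at $N=T^2,T^{3/2},T^{4/3},\dots$. Honesty can lengthen the interval by the sharp factor $\coth(k\operatorname{artanh}\sqrt{a/b})$. For even $k$, the sharp lower bound on $\ell$ is the population gain of 3PRF with $k/2$ automatic proxies.

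**Keywords:** Weak factors, forecasting, honest inference, three-pass regression filter, moment problem.

**JEL Classification:** C12, C38, C53, C55

## 1 Introduction

Factor models are the standard way to forecast one variable from a large panel (Stock & Watson [2002]). With $N$ predictors $x_t$ and $K$ latent factors $F_t$, the framework is

$$x_t=\Phi F_t+\varepsilon_t,\tag{1.1}$$

$$y_{t+h}=\beta'F_t+\gamma'\varepsilon_t+\eta_{t+h}.\tag{1.2}$$

The classical theory sets $\gamma=0$. Under that restriction, Bai & Ng [2006] give confidence intervals for the conditional mean, and Kelly & Pruitt [2015] develop the Three-Pass Regression Filter (3PRF).

The restriction is often rejected in economic data (Beyhum & Striaukas [2024]). Fosten [2017], Fan *et al.* [2023] and Fan *et al.* [2024] therefore admit a few relevant idiosyncratic components. Padha & Lee [2025] do so for 3PRF under weak factors. They observe that $\gamma\ne0$ corrupts the supervising pass, control the corruption by bounding the number of nonzero entries of $\gamma$, and estimate those entries by LASSO. They also dispute the rate in Kelly and Pruitt's limit theorem for the forecast, but give no replacement interval. Hounyo & Li [2026] and Hou *et al.* [2026] develop supervised weak-factor methods for other data structures.

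The arguments against $\gamma=0$ do not establish that $\gamma$ is sparse. Without sparsity, a forecast can miss a predictable component that is spread too thinly to estimate. We ask how accurately the forecaster can measure what is being missed, and how short a valid interval for the best forecast can be.

The corruption of the supervising pass supplies the answer. Its squared norm is the first moment of a measure $\nu$, which records how the missed predictability is distributed over the idiosyncratic spectrum. Further passes give further moments. The quantity needed for an interval is the total mass $\ell$ of $\nu$. In the Gaussian setting of Section 3, we prove three things.

1. The $j$-th moment can be estimated with error of order $r_j=(N/T)^{j/2}T^{-1/2}$, up to an arbitrarily slowly growing factor. Maximizing the mass subject to these estimates gives an honest interval.
2. Two finitely supported measures with the same first $k$ moments cannot be distinguished, in the worst case over models, when their masses are $o(r_{k+1})$.
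3. If $r_k\ll\ell\ll r_{k+1}$ and the factor strength is at least $1/4$, our interval therefore has the optimal worst-case length, including the constant.

The closest earlier work concerns explained variance in regressions with independent observations and no factors. Dicker [2014] uses low-order moments, and Janson *et al.* [2017] give intervals when the predictor covariance is known. Verzelen & Gassiat [2018] show that consistent estimation can fail when it is unknown. Kong & Valiant [2018] combine higher moments with polynomial approximation. They obtain upper and lower sample-size bounds of the form $N^{1-c/\log(1/\epsilon)}$ for accuracy $\epsilon$. Our moment estimators are a blocked version of theirs. Their bounds do not determine the limiting error at a given $(N,T)$, which we obtain as a corollary.

Several other ingredients are classical. Honest inference through risk estimation goes back to Li [1989] and Robins & van der Vaart [2006]. For moment bounds and their relation to Krylov methods, see Karlin & Studden [1966] and Golub & Meurant [2010]. For lower bounds by moment matching, see Lepski *et al.* [1999]. Our main new tool is Lemma 5, a total variation bound for Gaussian Gram matrices that gives the sharp threshold at every order.

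Section 2 describes the interval and Section 3 states the assumptions. Section 4 presents the results and Section 5 concludes. All proofs are in Appendix A.

### 1.1 Definitions and notations

We observe $(x_t,y_{t+h})$ for $t=1,\dots,T$, together with the current predictors $x_*=x_{T+h}$. All variables have mean zero. Write

$$\Sigma=\operatorname{Var}(x_t),\qquad w=\Sigma^{-1}\operatorname{Cov}(x_t,y_{t+h}),\qquad \sigma^2=\operatorname{Var}(y_{t+h}-w'x_t).$$

The best forecast is $\mu_*=w'x_*$. A forecast with weights $g$ has excess risk $\mathcal E(g)=(g-w)'\Sigma(g-w)$.

Let $\lambda_1\ge\dots\ge\lambda_N$ and $v_1,\dots,v_N$ be the eigenvalues and eigenvectors of $\Sigma$. Put $V=(v_1,\dots,v_K)$, $\Pi=VV'$ and $\Sigma_\perp=\Sigma(\mathbb I-\Pi)$. The $i$-th principal component explains $\lambda_i(v_i'w)^2$ of the variance of the target. The measure $\nu$ places this mass at $\lambda_i$ for each $i>K$. Under our assumptions it is supported on $[a,b]$. Its total mass $\ell$ is the gain available beyond population principal component regression, whose error variance is $\sigma^2+\ell$. We call $\nu/\ell$ the *profile*.

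For a finite nonnegative measure $\pi$ on $[a,b]$, let $m_j(\pi)=\int\lambda^j\,d\pi$, and define

$$U_k(\pi)=\max\{m_0(\pi^*):\ \pi^*\ge0\text{ on }[a,b],\ m_j(\pi^*)=m_j(\pi)\text{ for }1\le j\le k\}.$$

Let $L_k(\pi)$ be the corresponding minimum, and set $U_0=\infty$.

Finally, $r_j=(N/T)^{j/2}T^{-1/2}$ and $\Psi(x)=\mathbb P(|\mathcal N(0,1)|\le x)$. For a fixed $\alpha\in(0,1/2)$, the critical value $z$ solves $\Psi(z)=1-\alpha$. The length of an interval $I$ is $|I|$. The norm $\|\cdot\|$ is Euclidean or spectral, TV is total variation distance, and $A\ll B$ means $A/B\to0$.

## 2 The Estimator

Choose $\omega=\omega_T\to\infty$ with $1\le\omega\le\log T$. Put $J=\lfloor\omega^{1/3}\rfloor$ and $n=\lfloor T/(4J+8)\rfloor$. The first $\lfloor T/2\rfloor$ observations form the training sample. Cut $2J+4$ consecutive blocks of length $n$ from the remainder. Call the second, fourth, and so on up to the $(2J+2)$-th of them $B_0,\dots,B_J$.

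**Algorithm 1: Cross-fitted 3PRF interval**

| Step | Description |
|---|---|
| 1 | From the training sample, compute the leading $K$ eigenvectors $\hat V$ of the sample second moment matrix of $x_t$, and any forecast weights $\hat w$. Set $\hat f_t=\hat V'x_t$ and $u_t=y_{t+h}-\hat w'x_t$. |
| 2 | Within each $B_j$, regress $x_t$ and $u_t$ on $\hat f_t$. From the residuals $\hat x_t,\hat u_t$, form $\hat S_j=n^{-1}\sum\hat x_t\hat x_t'$ and $\hat d_j=n^{-1}\sum\hat x_t\hat u_t$. |
| 3 | From $B_0$, retain the coefficient $\hat\vartheta$ of $u_t$ on $\hat f_t$, and $\hat v=n^{-1}\sum\hat u_t^2$. |
| 4 | Set $g_1=\hat d_0$. For $j=1,\dots,J$, set $\hat m_j=g_j'\hat d_j$ and $g_{j+1}=\hat S_jg_j$. |

Let $\tau_j=\hat v\,\omega^{j/2}r_j$. Call a nonnegative measure on $[a,b(1+1/\omega)]$ *feasible* if its $j$-th moment is within $\tau_j$ of $\hat m_j$ for every $1\le j\le J$. Let $\hat U$ and $\hat L$ be the largest and smallest feasible masses. If no measure is feasible, set $\hat U=\infty$ and $\hat L=0$. The interval is

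$$\hat I=(\hat w+\hat V\hat\vartheta)'x_*\pm z\hat s,\qquad \hat s^2=\min\{\hat U+\tau_1,\ \hat v\}.\tag{2.1}$$

We write $s^2=\mathcal E(\hat w+\hat V\hat\vartheta)$ for the true excess risk of its center.

The vector $\hat d_0$ is, up to scale, the first pass of 3PRF after the factors have been removed. It estimates the corruption discussed by Padha & Lee [2025]. Each update of $g_j$ is a cross-sectional pass, which forms the series $g_j'\hat x_t$, followed by a time series pass that uses this series as a proxy. When $N\gg T$, the vectors $g_j$ consist mostly of noise. Their inner products with a fresh block can nevertheless be accurate.

**Remark 1.** The weights $\hat w$ may come from 3PRF LASSO or any other method, or may be zero. Coverage does not depend on their quality.

## 3 Setup

Fix constants $K\ge0$, $0<a<b$, $0<\psi\le1$, $M\ge1$ and $0<\rho<1$. The forecaster knows $K$, $a$ and $b$.

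**Assumption 1.** *(Data generating process). Equations (1.1) and (1.2) hold. For each $t$, the variables $F_t$, $\varepsilon_t$ and $\eta_{t+h}$ are independent and centered normal, with $\operatorname{Var}(F_t)=\mathbb I_K$ and $\operatorname{Var}(\eta_{t+h})>0$. The eigenvalues of $\operatorname{Var}(\varepsilon_t)$ lie in $[a,b]$. Those of $\Phi'\Phi$ are at least $N^\psi/M$.*

This is the approximate factor structure of Chamberlain & Rothschild [1983]. It gives $\lambda_K\ge N^\psi/M$, and $a\le\lambda_i\le b$ for $i>K$. There is no restriction on $\beta$ or $\gamma$. Factors may be irrelevant, and their strengths may differ.

**Assumption 2.** *(Dependence). The process $\{(x_t,y_{t+h})\}$ is stationary and Gaussian. For $j\ge1$, any linear combination of its terms with index at most $t$ has correlation at most $M\rho^j$ with any linear combination of its terms with index at least $t+j$.*

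This allows, for example, autoregressive factors and idiosyncratic components.

**Assumption 3.** *(Growth). As $T\to\infty$, we have $T=O(N)$, $\log N=O(\log T)$ and $N^{1-\psi}\log T/T\to0$.*

Apart from the logarithm, the last requirement is the usual condition for consistency of principal components with weak loadings (Bai & Ng [2023]).

Let $\mathcal P_T$ be the class of models satisfying Assumptions 1 and 2. An interval $I$ is *honest* if

$$\liminf_{T\to\infty}\ \inf_{P\in\mathcal P_T}P(\mu_*\in I)\ge1-\alpha.$$

The probability is over both the sample and $x_*$.

**Remark 2.** The infeasible forecast $\beta'F_t+\gamma'\varepsilon_t$ equals $\gamma'x_t+(\beta-\Phi'\gamma)'F_t$. Its mean squared distance from $w'x_t$ is therefore at most $bMN^{-\psi}\|\beta-\Phi'\gamma\|^2$. This vanishes when coefficients and loadings are bounded and $\gamma$ has boundedly many nonzero entries. For unrestricted $\gamma$ we target $w'x_t$, which is determined by the distribution of the observables.

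## 4 Theoretical Results

Assumptions 1–3 are maintained throughout this section.

**Theorem 1.** *(a) For any rule that computes $\hat w$ from the training sample, $\hat I$ is honest.*

*(b) Suppose $N=T^{1+o(1)}$. Consider models along which, for some $\epsilon>0$, $s^2\ge\sigma^2T^{-1/2+\epsilon}$ with probability tending to one. Then $\hat s/s\to1$ in probability, and the coverage of $\hat I$ tends to $1-\alpha$.*

In part (b), the interval behaves as if the risk of its center were known. This includes $N=cT$ with any $c>1$, and requires no sparsity of the coefficients or the covariance matrix.

**Theorem 2.** *(a) Uniformly over $\mathcal P_T$,*

$$|\hat I|^2=O_p\Big(\min\{s^2,\mathcal E(\hat w)\}+\sigma^2\min\{1,\sqrt{\omega N}/T\}\Big).$$

*(b) For every $\epsilon>0$ there is $c>0$ with the following property. For any honest $I$ and any serially independent models $P_T\in\mathcal P_T$,*

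$$\liminf_{T\to\infty}P_T\Big(|I|^2\ge c\,\sigma^2\min\{1,\sqrt N/T\}\Big)\ge1-2\alpha-\epsilon.$$

Thus a good initial forecast shortens the interval until its length reaches the order $N^{1/4}T^{-1/2}$, up to the arbitrarily slow factor $\omega^{1/4}$. This rate is familiar from signal detection (Verzelen & Villers [2010], Ingster *et al.* [2010]).

We now turn to the main result. Fix a probability measure $\pi$ on $[a,b]$ and numbers $\ell_T>0$ with $\limsup\ell_T<1$. An *$(\ell_T,\pi)$-sequence* is a sequence of models $P_T\in\mathcal P_T$ such that

$$\operatorname{Var}(y_{t+h})=O(1),\qquad \sigma^2+\ell=1,\qquad \ell=\ell_T,\qquad \nu/\ell\to\pi\text{ weakly}.$$

The second condition fixes the units of the target. Put

$$H_{k,T}=\min\{\ell_TU_k(\pi),\,1\}.$$

**Theorem 3.** *(a) Let $k\ge1$, $\psi\ge1/4$ and $\omega^{k/2}r_k\ll\ell_T$. Along every $(\ell_T,\pi)$-sequence on which $\hat w'\Sigma\hat w=o_p(\ell_T)$, in particular if $\hat w=0$,*

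$$|\hat I|\le\big(1+o_p(1)\big)\,2z\sqrt{H_{k,T}}.$$

*(b) Let $k\ge0$, $N/T\to\infty$ and $H_{k,T}\ll r_{k+1}$. For every honest interval $I$ there is a serially independent $(\ell_T,\pi)$-sequence along which*

$$\liminf_{T\to\infty}\ \mathbb E\,\Psi\left(\frac{|I|}{2\sqrt{H_{k,T}}}\right)\ge1-\alpha.\tag{4.1}$$

*Along this sequence, $\mathbb E|I|\ge(1-o(1))\,2z\sqrt{H_{k,T}}$. Moreover, there is no $\epsilon>0$ for which $|I|\le(1-\epsilon)\,2z\sqrt{H_{k,T}}$ with probability tending to one.*

For $k\ge1$ we have $1\le U_k(\pi)\le b/a$. If $r_k\ll\ell_T\ll r_{k+1}$, $\psi\ge1/4$ and $\omega$ grows slowly enough, both parts therefore apply. The optimal length is then $2z\sqrt{H_{k,T}}$.

For example, let $N=T^{1+\theta}$ and let $\ell_T$ be of order $T^{-\kappa}$. Then $k$ is the integer part of $(1-2\kappa)/\theta$, provided this ratio exceeds one and is not an integer. The single choice $\omega=\log T$ is optimal in all these cases, without knowledge of $\kappa$ or $\pi$.

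The case $k=0$ of part (b) applies when $N\gg T^2$. In the worst case, an honest interval for the conditional mean is then as long as the factor model's prediction interval for the outcome itself.

**Remark 3.** The class $\mathcal P_T$ is unchanged when $y_{t+h}$ is replaced by $y_{t+h}-w_0'x_t$. Suppose a LASSO step estimates a sparse part $w_0$ with $(\hat w-w_0)'\Sigma(\hat w-w_0)=o_p(\ell_T)$. Then Theorem 3 applies to what remains of the target.

If $\nu$ were known, the optimal length would be $2z\sqrt{\ell_T}$ (see Lemma 7). The price of not knowing it has a closed form.

**Corollary 3.1.** *For $k\ge1$,*

$$\max_\pi\sqrt{U_k(\pi)}=\coth\big(k\operatorname{artanh}\sqrt{a/b}\big),$$

*where the maximum is over probability measures on $[a,b]$.*

For $b/a=10$ and a fixed $\ell\le0.1$, this gives the following values.

| Size of the panel | $k$ | Largest ratio of optimal honest length to $2z\sqrt\ell$ |
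|---|---|---|
| $T^{3/2}\ll N\ll T^{2}$ | 1 | 3.16 |
| $T^{4/3}\ll N\ll T^{3/2}$ | 2 | 1.74 |
| $T^{5/4}\ll N\ll T^{4/3}$ | 3 | 1.33 |
| $T^{6/5}\ll N\ll T^{5/4}$ | 4 | 1.16 |

The same argument determines what can be learned about the gain $\ell$ itself.

**Theorem 4.** *(a) Under the conditions of Theorem 3(a),*

$$L_k(\pi)-o_p(1)\le\hat L/\ell_T\le1+o_p(1),\qquad 1-o_p(1)\le\hat U/\ell_T\le U_k(\pi)+o_p(1).$$

*(b) Let $k\ge1$, let $\pi$ have finite support, and let $\ell_T\ll r_{k+1}$. Take any $\ell_T^*\in[\ell_TL_k(\pi),\ell_TU_k(\pi)]$ with $\limsup\ell_T^*<1$. There are a mixture of models with $\nu=\ell_T\pi$ and a mixture of models with $\ell=\ell_T^*$ whose data distributions have total variation distance tending to zero.*

*(c) Let $k\ge2$ be even and $d=\Sigma_\perp w$. Then*

$$L_k(\nu)=\max\Big\{2g'd-g'\Sigma_\perp g:\ g\in\operatorname{span}\big(d,\Sigma_\perp d,\dots,\Sigma_\perp^{k/2-1}d\big)\Big\}.$$

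By parts (a) and (b), $[L_k(\nu),\min\{U_k(\nu),1\}]$ acts as a sharp identified set for $\ell$.

Part (c) is a classical quadrature identity. Its right side is the population gain of partial least squares with $k/2$ components, applied to $(\mathbb I-\Pi)x_t$ (Helland [1990]). This method is the auto-proxy 3PRF without intercepts (Kelly & Pruitt [2015]). The predictability that the data can certify is therefore exactly what this population filter would deliver.

**Corollary 4.1.** *Let $K=0$, and consider the serially independent models with $\operatorname{Var}(y_{t+h})=1$, so that $\ell$ is the population $R^2$. If $k\ge1$ and $T^{1+1/(k+1)}\ll N\ll T^{1+1/k}$, then*

$$\inf_{\hat\ell}\ \sup_P\ \mathbb E|\hat\ell-\ell|\ \longrightarrow\ \frac1{1+\cosh\big(2k\operatorname{artanh}\sqrt{a/b}\big)}.$$

### 4.1 Discussion and Comparison with Existing Intervals

With strong factors and $N$ of order $T$, the intervals of Bai & Ng [2006] have length of order $T^{-1/2}$. By Theorem 2, an interval that remains valid for unrestricted $\gamma$ needs length of order at least $T^{-1/4}$, even in serially independent models where $\gamma$ is in fact zero.

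In sparse regression, Nickl & van de Geer [2013] and Cai & Guo [2017] determine orders of magnitude for honest confidence sets. In our problem, the transitions between $N=T$ and $N=T^2$ are invisible at that level of precision, because the length is of order $\sqrt\ell$ for every $k\ge1$. Chételat & Wells [2019] find an infinite sequence of transitions in a different question, the approximation of Wishart matrices.

The results have three limits. First, we do not determine the optimal constant when $\ell_T$ is of exact order $r_k$, or when $N/T$ is bounded. Second, the lower bounds in Theorems 3 and 4 use dense $\gamma$ and randomly rotated idiosyncratic covariances. They need not hold for a forecaster who assumes sparse coefficients or summable covariances, as Padha & Lee [2025] do. Theorem 2(b) also uses dense $\gamma$, but leaves the distribution of the predictors unchanged. Third, the results are asymptotic and rely on normality.

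## 5 Conclusion

Without sparsity, the idiosyncratic part of the best forecast cannot in general be estimated when $N\gg T$. In the Gaussian model studied here, its size can still be bounded, and repeated passes of 3PRF yield the sharp bounds. Away from the transition points, the number of useful passes is the largest $k$ with $(N/T)^{k/2}T^{-1/2}\ll\ell$. The resulting moment problem determines both the shortest honest interval and the range of forecast gains compatible with the data.

## Appendix A

Section A1 gives supplementary lemmas. Section A2 proves the upper bounds, Section A3 the lower bounds, and Section A4 the remaining statements. Constants $c,C$ do not depend on $T$ or on the model.

### A1 Supplementary Lemmas

Stochastic orders in this section are uniform over $\mathcal P_T$ and over rules for $\hat w$.

**Lemma 1.** *The joint law of the training sample, the blocks $B_0,\dots,B_J$ and $x_*$ is within $o(1)$ in total variation of the product of their marginal laws.*

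*Proof:* Suppose two jointly Gaussian vectors have canonical correlations $c_i$. The Kullback–Leibler divergence of their joint law from the product law is $-\frac12\sum_i\log(1-c_i^2)$. Across any of the $J+2$ gaps there are at most $(N+1)T$ such correlations, each at most $M\rho^n$. By Pinsker's inequality, the total distance is at most $CJ\sqrt{NT}\rho^n$. This tends to zero by Assumption 3. ∎

In Sections A1 and A2 we may therefore treat these pieces as independent.

Condition on the training sample, and define the population residuals

$$\tilde x_t=x_t-\mathbb E(x_t\mid\hat f_t),\qquad \tilde u_t=u_t-\mathbb E(u_t\mid\hat f_t).$$

Let $\tilde\Sigma=\operatorname{Var}(\tilde x_t)$ and $\tilde v=\operatorname{Var}(\tilde u_t)$, and note that $\tilde d:=\operatorname{Cov}(\tilde x_t,\tilde u_t)=\tilde\Sigma(w-\hat w)$. For each pair $(\tilde\lambda,e)$ in an orthonormal eigendecomposition of $\tilde\Sigma$, let $\tilde\nu$ place mass $\tilde\lambda\{e'(w-\hat w)\}^2$ at $\tilde\lambda$. Its moments are

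$$\tilde m_j=(w-\hat w)'\tilde\Sigma^{j+1}(w-\hat w),\qquad j\ge0.$$

In particular, $\tilde m_j=\tilde d'\tilde\Sigma^{j-1}\tilde d$ for $j\ge1$. Its mass $\tilde\ell=\tilde m_0$ satisfies

$$\tilde v=\sigma^2+\tilde\ell,\qquad \tilde\ell\le\mathcal E(\hat w).\tag{A1.1}$$

**Lemma 2.** *Let $\hat\Pi=\hat V\hat V'$ and $\delta=\|\hat\Pi-\Pi\|$. Then $\delta^2=O_p(N^{1-\psi}/T)$. With probability tending to one, the nonzero eigenvalues of $\tilde\Sigma$ lie in $[a,b(1+1/\omega)]$ and $\|\tilde\Sigma-\Sigma_\perp\|\le C\delta$.*

*Proof:* The case $K=0$ is trivial. Otherwise, let $X$ be the matrix of training predictors and put $E=X(\mathbb I-\Pi)$. By Assumptions 1 and 2, the covariance matrix of $\operatorname{vec}E$ is at most $C\,\mathbb I$. Adding an independent centered Gaussian matrix therefore turns $E$ into a matrix of independent $\mathcal N(0,C)$ entries. Jensen's inequality gives $\mathbb E\|E\|\le C(\sqrt N+\sqrt T)$.

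The sample second moment matrix of the $K$ standardized components of $V'x_t$ tends to $\mathbb I_K$ in probability. Hence the $K$-th singular value satisfies $s_K(X)\ge s_K(XV)\ge c\sqrt{TN^\psi}$ with probability tending to one.

By the singular value decomposition, $\hat V=X'A$ for a matrix $A$ with $\|A\|=1/s_K(X)$. It follows that

$$\delta=\|(\mathbb I-\Pi)\hat V\|\le\|E\|/s_K(X).$$

This proves the first claim, and Assumption 3 gives $\delta^2=o_p(1/\omega)$.

Let the columns of $Q$ be an orthonormal basis of the orthogonal complement of $\hat V$. The formula for a conditional covariance gives $\tilde\Sigma=Q(Q'\Sigma^{-1}Q)^{-1}Q'$. Every unit vector $e$ orthogonal to $\hat V$ satisfies

$$(1-\delta^2)/b\le e'\Sigma^{-1}e\le1/a.$$

This proves the claim on the eigenvalues. Finally,

$$\tilde\Sigma+\hat\Pi=\big\{(\mathbb I-\hat\Pi)\Sigma^{-1}(\mathbb I-\hat\Pi)+\hat\Pi\big\}^{-1},$$

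and the same identity holds with $\Sigma_\perp$ and $\Pi$. The two matrices in braces differ by at most $C\delta$ and have bounded inverses. The last claim follows. ∎

**Lemma 3.** *We have $\hat v/\tilde v\to1$ in probability and $0\le s^2-\tilde\ell=O_p(\tilde v/n)$. With probability tending to one, $\tilde\nu$ is feasible.*

*Proof:* Condition on a training sample for which the eigenvalue bound of Lemma 2 holds. Standardize $\hat f_t$ to $f_t$, with identity covariance. Within a block, the residuals of $(x_t,u_t)$ on $f_t$ equal those of $(\tilde x_t,\tilde u_t)$ on $f_t$.

Let $p_t$ and $q_t$ be fixed linear combinations of $(\tilde x_t,\tilde u_t)$ with unit variance. Their residual sample covariance is

$$n^{-1}\sum p_tq_t-A_p'S_f^{-1}A_q,\qquad A_p=n^{-1}\sum f_tp_t,\qquad S_f=n^{-1}\sum f_tf_t'.$$

By Isserlis' formula and Assumption 2, every entry of these sample averages has variance at most $C/n$. The entries of $A_p$ are centered quadratic forms in Gaussian variables, so also $\mathbb E\|A_p\|^4\le C/n^2$.

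The event $S_f\succeq\mathbb I/2$ fails with probability at most $C/n$. In any block where it fails, replace $\hat S_j$ and $\hat d_j$ by their population values, and likewise $\hat v$. This changes the procedure with probability $O(J/n)$ and preserves independence across blocks. After the replacement, $\mathbb E(\hat v/\tilde v-1)^2\le C/n$, and for fixed vectors $e,g$,

$$\mathbb E\{e'(\hat S_j-\tilde\Sigma)g\}^2\le\frac{C\|e\|^2\|g\|^2}n,\qquad \mathbb E\{g'(\hat d_j-\tilde d)\}^2\le\frac{C\tilde v\|g\|^2}n.\tag{A1.2}$$

We have $\|\tilde d\|^2\le2b\tilde v$, $\|\tilde\Sigma\|\le2b$ and $N/n\ge c$. Also, $g_j$ is independent of block $j$. Summing (A1.2) over coordinate vectors and using induction gives

$$\mathbb E\|g_j\|^2\le\tilde v\,(CN/n)^j.$$

Now telescope:

$$\hat m_j-\tilde m_j=g_j'(\hat d_j-\tilde d)+\sum_{l=1}^{j-1}\tilde d'\tilde\Sigma^{j-1-l}(\hat S_l-\tilde\Sigma)g_l+\tilde d'\tilde\Sigma^{j-1}(\hat d_0-\tilde d).$$

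Apply (A1.2) to each term, conditionally on the earlier blocks. With constants independent of $j$, this gives

$$\mathbb E(\hat m_j-\tilde m_j)^2\le\tilde v^2(CN/n)^j/n\le\tilde v^2(CJ)^{j+1}r_j^2.$$

By Chebyshev's inequality, the probability that $|\hat m_j-\tilde m_j|>\frac12\tilde v\,\omega^{j/2}r_j$ for some $j\le J$ is at most

$$4\sum_{j\ge1}(CJ)^{j+1}\omega^{-j}=O(J^2/\omega)=o(1).$$

Since $\hat v/\tilde v\to1$, feasibility follows.

For the remaining claim, write $\mathbb E(u_t\mid\hat f_t)=\vartheta'\hat f_t$. Then

$$w'x_t=\hat w'x_t+\vartheta'\hat f_t+(w-\hat w)'\tilde x_t,$$

and $\tilde x_t$ is independent of $\hat f_t$. Hence

$$s^2=\tilde\ell+(\hat\vartheta-\vartheta)'\operatorname{Var}(\hat f_t)(\hat\vartheta-\vartheta).$$

The last term equals $\tilde v\|S_f^{-1}A_p\|^2$ with $p_t=\tilde u_t/\sqrt{\tilde v}$, so it is $O_p(\tilde v/n)$. ∎

**Lemma 4.** *For $k\ge1$, let $\epsilon_k=1/\cosh(2k\operatorname{artanh}\sqrt{a/b})$.*

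1. *There is a polynomial $q_k$ of degree $k$ with $q_k(0)=0$ and $|q_k-1|\le\epsilon_k$ on $[a,b]$.*
2. *There are two finitely supported measures on $[a,b]$ with equal moments of orders $1,\dots,k$ and with masses in the ratio $(1+\epsilon_k)/(1-\epsilon_k)$.*

*Proof:* Let $\mathcal T_k$ be the Chebyshev polynomial, so that $\mathcal T_k\big(\frac{a+b}{b-a}\big)=1/\epsilon_k$. For item 1, take

$$q_k(\lambda)=1-\epsilon_k\,\mathcal T_k\Big(\frac{a+b-2\lambda}{b-a}\Big).$$

This polynomial alternates between $1-\epsilon_k$ and $1+\epsilon_k$ at points $t_0<\dots<t_k$ of $[a,b]$. The weights $\{t_l\prod_{j\ne l}(t_l-t_j)\}^{-1}$ alternate in sign. They annihilate $\lambda,\dots,\lambda^k$, because a divided difference of order $k$ annihilates polynomials of lower degree.

The positive and negative parts of these weights therefore share their moments of orders $1,\dots,k$, and give $q_k$ the same integral. One part sits where $q_k=1-\epsilon_k$ and the other where $q_k=1+\epsilon_k$. This proves item 2. ∎

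### A2 Proofs of Theorems 1, 2(a), 3(a) and 4(a)

We work on the event that $\tilde\nu$ is feasible. On this event $\hat L\le\tilde\ell\le\hat U$, and the $j$-th moment of every feasible measure is within $2\tau_j$ of $\tilde m_j$. For large $T$, the tolerances $\tau_j$ increase in $j$.

Apply Lemma 4 on $[a,2b]$, and denote its constant by $\bar\epsilon_k$. Integrating its polynomial against a feasible measure gives, for each fixed $k$,

$$\hat U\le\frac{1+\bar\epsilon_k}{1-\bar\epsilon_k}\,\tilde\ell+C_k\tau_k.\tag{A2.1}$$

**Proof of Theorem 1.** Given the sample, the error of the center is $\mathcal N(0,s^2)$. The conditional coverage is thus $\Psi(z\hat s/s)$, interpreted as one if $s=0$.

Since $\tau_1\ge c\,\hat v\,T^{-1/2}$, Lemma 3 gives $s^2\le\hat U+\tau_1$ with probability tending to one. Together with (A1.1), it also gives $s^2\le(1+o_p(1))\hat v$. Hence $\hat s^2\ge(1-o_p(1))s^2$ uniformly, which proves (a).

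In (b), we have $\tilde v\le\sigma^2+s^2$ and $\omega^{k/2}r_k=T^{-1/2+o(1)}$. So $\tau_k=o_p(s^2)$ for each fixed $k$. By (A2.1),

$$\hat s^2/s^2\le(1+\bar\epsilon_k)/(1-\bar\epsilon_k)+o_p(1).$$

Since $\bar\epsilon_k\to0$ as $k\to\infty$, we get $\hat s/s\to1$, and the coverage statement follows. ∎

**Proof of Theorem 2(a).** If $\sqrt\omega\,r_1\le1$, use (A2.1) with $k=1$. Otherwise use $\hat s^2\le\hat v$. In both cases, (A1.1) gives

$$\hat s^2=O_p\big(\tilde\ell+\sigma^2\min\{1,\sqrt\omega\,r_1\}\big).$$

Finally, $r_1=\sqrt N/T$ and $\tilde\ell\le\min\{s^2,\mathcal E(\hat w)\}$. ∎

**Proof of Theorems 3(a) and 4(a).** Put $w_1=(\mathbb I-\Pi)w$ and $\tilde w_1=(\mathbb I-\hat\Pi)(w-\hat w)$. Then

$$m_j(\nu)=w_1'\Sigma_\perp^{j+1}w_1,\qquad \tilde m_j=\tilde w_1'\tilde\Sigma^{j+1}\tilde w_1.$$

We have $\|w_1\|^2\le\ell_T/a$ and $\|\Pi w\|^2\le\operatorname{Var}(y_{t+h})/\lambda_K\le CN^{-\psi}$. Lemma 2 gives

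$$\|\tilde w_1-w_1\|^2\le2\delta^2\|w\|^2+2\|\hat w\|^2=o_p(\ell_T)+O_p(N^{1-2\psi}/T).$$

Since $\psi\ge1/4$, we have $N^{1-2\psi}/T\le r_1=O(r_k)=o(\ell_T)$. Also $\|\tilde\Sigma-\Sigma_\perp\|=o_p(1)$. Therefore $\tilde m_j/\ell_T\to m_j(\pi)$ in probability for each fixed $j\ge0$.

In particular, $\tilde\ell/\ell_T\to1$, $\hat v\to1$ and $\tau_k=o_p(\ell_T)$. After division by $\ell_T$, all feasible measures thus have moments of orders $1,\dots,k$ within a common $o_p(1)$ of those of $\pi$.

For $\epsilon>0$, consider the measures on $[a,b+\epsilon]$ whose moments of orders $1,\dots,k$ are within $\epsilon$ of those of $\pi$. The first constraint bounds their masses. By weak compactness, their largest and smallest masses tend to $U_k(\pi)$ and $L_k(\pi)$ as $\epsilon\downarrow0$. Hence

$$\hat U/\ell_T\le U_k(\pi)+o_p(1),\qquad \hat L/\ell_T\ge L_k(\pi)-o_p(1).$$

Together with $\hat L\le\tilde\ell\le\hat U$, this is Theorem 4(a). Substitution in (2.1) gives Theorem 3(a). ∎

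### A3 Proofs of Theorems 2(b), 3(b) and 4(b)

Once the predictors are randomly rotated, all the information in the data lies in the target vector and the Gram matrix of the predictors. The next lemma compares their joint laws without computing a likelihood ratio.

**Lemma 5.** *Let $k\ge0$ and $q\ge k+1$. Let $\xi_0=0$, and let $\xi_1,\dots,\xi_q$ be distinct positive numbers. Let $e_0,\dots,e_q\in\mathbb R^d$ and $Z_1,\dots,Z_q\in\mathbb R^{d\times m}$ have independent standard normal entries. For nonnegative weights $p=(p_0,\dots,p_q)$, put*

$$Y_p=\sum_{l=0}^q\sqrt{p_l}\,e_l,\qquad G=\sum_{l=1}^q\xi_l\,(e_le_l'+Z_lZ_l').$$

*Suppose that $p_0,p_0^*>0$, and that $\Delta=p^*-p$ satisfies $\sum_{l=0}^q\Delta_l\xi_l^j=0$ for $j=0,\dots,k$. Then*

$$\mathrm{TV}\big\{(Y_p,G),(Y_{p^*},G)\big\}\le\frac{C\sum_{l\ge1}|\Delta_l|}{\min(p_0,p_0^*)}\,\sqrt d\,\Big(\frac{d+1}m\Big)^{(k+1)/2},$$

*where $C$ depends only on $k$ and $\xi_1,\dots,\xi_q$.*

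*Proof:* **Step 1: characteristic functions.** Let $p(u)=p+u\Delta$ for $0\le u\le1$. For $\zeta\in\mathbb R^d$ and a real symmetric matrix $\Theta$, put $R_l=(\mathbb I-\mathrm i\,\xi_l\Theta)^{-1}$. Gaussian integration gives

$$\varphi_u:=\mathbb E\exp\Big(\mathrm i\,\zeta'Y_{p(u)}+\frac{\mathrm i}2\operatorname{tr}\Theta G\Big)=\chi(\Theta)\exp\Big(-\frac12\sum_{l=0}^qp_l(u)\,\zeta'R_l\zeta\Big),$$

where $\chi$ does not depend on $u$ or $\zeta$. Thus

$$\partial_u\varphi_u=-\frac12\,\zeta'\Big(\sum_l\Delta_lR_l\Big)\zeta\ \varphi_u.\tag{A3.1}$$

**Step 2: cancellation.** For $l\ge1$, let $M_l=(R_l-\mathbb I)/\xi_l=\mathrm i\,\Theta R_l$. The resolvent identity reads

$$M_l=M_j+(\xi_l-\xi_j)M_jM_l.$$

Apply it successively with $j=1,\dots,k$, and multiply by $\xi_l$. This expresses $R_l-\mathbb I$ as a polynomial in $\xi_l$ plus the remainder

$$c_l\,(R_1-\mathbb I)\cdots(R_k-\mathbb I)(R_l-\mathbb I),\qquad c_l=\prod_{j=1}^k(\xi_l/\xi_j-1).$$

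The polynomial has degree at most $k$, no constant term, and matrix coefficients that do not depend on $l$. The moment conditions remove it, and $\sum_l\Delta_l=0$ removes the identity matrix. Since $R_0=\mathbb I$ and $c_l=0$ for $1\le l\le k$,

$$\sum_{l=0}^q\Delta_lR_l=\sum_{l>k}\Delta_lc_l\,(R_1-\mathbb I)\cdots(R_k-\mathbb I)(R_l-\mathbb I).\tag{A3.2}$$

**Step 3: a random weight that represents the derivative.** Define

$$A_l=\frac{Z_lZ_l'}m-\mathbb I,\qquad B=\sum_{l>k}\Delta_lc_l\,A_1\cdots A_kA_l,\qquad S_u=\frac{e_0'Be_0-\operatorname{tr}B}{2p_0(u)}.$$

Two Gaussian identities apply:

$$\mathbb E\big[A_l\exp(\tfrac{\mathrm i}2\xi_l\operatorname{tr}\Theta Z_lZ_l')\big]=(R_l-\mathbb I)\ \mathbb E\exp(\tfrac{\mathrm i}2\xi_l\operatorname{tr}\Theta Z_lZ_l'),$$

$$\mathbb E\big[(e_0e_0'-\mathbb I)\exp(\mathrm i\sqrt{p_0(u)}\,\zeta'e_0)\big]=-p_0(u)\,\zeta\zeta'\ \mathbb E\exp(\mathrm i\sqrt{p_0(u)}\,\zeta'e_0).$$

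In each product in $B$, the indices $1,\dots,k,l$ are distinct, so the expectations factor. By (A3.1) and (A3.2),

$$\mathbb E\Big[S_u\exp\Big(\mathrm i\,\zeta'Y_{p(u)}+\frac{\mathrm i}2\operatorname{tr}\Theta G\Big)\Big]=\partial_u\varphi_u.$$

Integrate over $u$. A finite signed measure is determined by its Fourier transform. Hence, for every Borel set $\mathcal A$,

$$\mathbb P\{(Y_{p^*},G)\in\mathcal A\}-\mathbb P\{(Y_p,G)\in\mathcal A\}=\int_0^1\mathbb E\big[S_u\,\mathbb 1\{(Y_{p(u)},G)\in\mathcal A\}\big]\,du.$$

The total variation distance is therefore at most $\sup_u\mathbb E|S_u|$.

**Step 4: size of the weight.** Conditioning on $B$ gives $\mathbb ES_u^2\le\mathbb E\|B\|_F^2/\{2p_0(u)^2\}$, where $\|\cdot\|_F$ is the Frobenius norm. Since $\mathbb EA_l^2=\frac{d+1}m\,\mathbb I$, independence gives

$$\mathbb E\|A_1\cdots A_kA_l\|_F^2=d\Big(\frac{d+1}m\Big)^{k+1}\qquad\text{for }l>k.$$

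The triangle inequality in $L^2$ completes the proof. ∎

We now construct the mixtures. Fix distinct $\xi_1,\dots,\xi_q\in[a,b]$ with $q\ge k+1$, and put $n_1=\lfloor(N-K)/q\rfloor$. Let $D$ be the diagonal matrix of order $N-K$ that lists each $\xi_l$ in turn $n_1$ times, followed by $a$ in any remaining places. Fix an admissible $\Phi$. Let $V$ and $V_\perp$ be orthonormal bases of its column space and of the orthogonal complement.

For an orthogonal matrix $O$, unit vectors $\theta_l\in\mathbb R^{n_1}$, and weights $p$ summing to one with $p_0>0$, set

$$x_t=\Phi F_t+\sqrt a\,V\zeta_t+V_\perp OD^{1/2}e_t,\qquad y_{t+h}=\sum_{l=1}^q\sqrt{p_l}\,\theta_l'e_{lt}+\sqrt{p_0}\,e_{0t}.$$

Here $F_t,\zeta_t,e_t,e_{0t}$ are standard normal and independent, also across $t$. For $l\ge1$, the vector $e_{lt}$ is the $l$-th group of $n_1$ coordinates of $e_t$.

This model belongs to $\mathcal P_T$. It has $\sigma^2=p_0$, and $\nu$ places mass $p_l$ at $\xi_l$. Let $Q_p$ be the mixture in which $O,\theta_1,\dots,\theta_q$ are independent and uniformly distributed.

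**Lemma 6.** *If $\sum_{l\ge1}(p_l^*-p_l)\xi_l^j=0$ for $1\le j\le k$, the data distributions satisfy*

$$\mathrm{TV}(Q_p,Q_{p^*})\le\frac{C\sum_{l\ge1}|p_l^*-p_l|}{\min(p_0,p_0^*)\ r_{k+1}}.$$

*Proof:* Reveal also the outcome paired with $x_*$, so that there are $d=T+1$ complete observations. The variables $V'x_t$ are independent of the other observables, and their law does not depend on $p$.

The vectors $V_\perp'x_t$ form the rows of a matrix $WO'$, where $W$ has rows $e_t'D^{1/2}$. The matrix $O$ is independent of $W$ and of the target vector $Y$. Hence the law of $WO'$ given $(W,Y)$ depends only on $WW'$. It suffices to compare the laws of $(Y,WW')$.

By rotating within each group, we may take every $\theta_l$ to be the first coordinate vector. Then $(Y,WW')$ is the pair in Lemma 5 with $m=n_1-1$, except that the remaining coordinates add an independent matrix to $G$. This addition cannot increase the distance. Finally, $\sqrt d\,\{(d+1)/m\}^{(k+1)/2}\le C/r_{k+1}$. ∎

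**Lemma 7.** *Let $N/T\to\infty$ and $H=\sum_{l\ge1}p_l>0$, where $p$ may depend on $T$. For every interval $I$ computed from the data,*

$$Q_p(\mu_*\in I)\le\mathbb E_{Q_p}\Psi\Big(\frac{|I|}{2\sqrt H}\Big)+o(1).$$

*Proof:* Let $\mathcal F$ be generated by the data, by $O$, and by the numbers $\theta_l'e_{lt}$ for $1\le l\le q$ and $t\le T$. All the vectors $e_{lt}$ with $l\ge1$, including $e_{l*}$ at the forecast origin, are $\mathcal F$-measurable.

Let $\Pi_l$ project onto the span of $e_{l1},\dots,e_{lT}$. Given $\mathcal F$, the vectors $\Pi_l\theta_l$ are known. The vectors $(\mathbb I-\Pi_l)\theta_l$ are independent, and each is uniform on a sphere in a space of dimension $n_1-T$. Thus $\mu_*=\sum_l\sqrt{p_l}\,\theta_l'e_{l*}$ equals an $\mathcal F$-measurable term plus

$$\sum_{l=1}^q\sqrt{p_l}\,\kappa_lW_l,\qquad \kappa_l^2=\big(1-\|\Pi_l\theta_l\|^2\big)\frac{\|(\mathbb I-\Pi_l)e_{l*}\|^2}{n_1-T}.$$

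The $W_l$ are independent of each other and of $\mathcal F$. Each is $\sqrt{n_1-T}$ times one coordinate of a uniform unit vector, so it converges in law to $\mathcal N(0,1)$.

We have $\mathbb E\|\Pi_l\theta_l\|^2=T/n_1\to0$, and $\|(\mathbb I-\Pi_l)e_{l*}\|^2$ is chi-squared with $n_1-T$ degrees of freedom. Hence $\kappa_l\to1$ in probability.

Since $q$ is fixed, the conditional distribution function of the displayed sum divided by $\sqrt H$ converges uniformly, in probability, to the standard normal one. An interval of length $x$ has standard normal probability at most $\Psi(x/2)$. Taking expectations proves the lemma. ∎

We also use Carathéodory's theorem in the following form. For any finite measure on $[a,b]$ and any $j$, some finitely supported measure has the same moments of orders $0,\dots,j$.

**Proof of Theorem 4(b).** Choose finitely supported measures $\pi^L$ and $\pi^U$ that attain $L_k(\pi)$ and $U_k(\pi)$. Let $\{\xi_1,\dots,\xi_q\}$ contain the supports of $\pi$, $\pi^L$ and $\pi^U$, with $q\ge k+1$.

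Let $p$ give the masses of $\ell_T\pi$, with $p_0=1-\ell_T$. Let $p^*$ give the masses of a convex combination of $\ell_T\pi^L$ and $\ell_T\pi^U$ that has total mass $\ell_T^*$, with $p_0^*=1-\ell_T^*$. The moment conditions hold, and $p_0,p_0^*$ are bounded away from zero. Lemma 6 bounds the distance by $C\ell_T/r_{k+1}=o(1)$. ∎

**Proof of Theorem 3(b).** First let $\pi$ have finite support. Fix $0<\epsilon<1-\limsup\ell_T$, and put $\ell_T^*=\min\{H_{k,T},1-\epsilon\}$.

If $k\ge1$, take $p$ and $p^*$ as in the preceding proof. If $k=0$, let $p$ and $p^*$ give the masses of $\ell_T\pi$ and $\ell_T^*\pi$. In both cases, Lemma 6 gives

$$\mathrm{TV}(Q_p,Q_{p^*})\le CH_{k,T}/(\epsilon\,r_{k+1})\to0.$$

Honesty implies $Q_{p^*}(\mu_*\in I)\ge1-\alpha-o(1)$. Apply Lemma 7 under $Q_{p^*}$. Because $0\le\Psi\le1$, the resulting inequality transfers to $Q_p$:

$$\mathbb E_{Q_p}\Psi\Big(\frac{|I|}{2\sqrt{\ell_T^*}}\Big)\ge1-\alpha-o(1).$$

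Now $\ell_T^*\ge(1-\epsilon)H_{k,T}$, and $\Psi$ is concave on $[0,\infty)$ with $\Psi(0)=0$. Therefore

$$\liminf_{T\to\infty}\ \mathbb E_{Q_p}\Psi\Big(\frac{|I|}{2\sqrt{H_{k,T}}}\Big)\ge(1-\alpha)\sqrt{1-\epsilon}.$$

The mixture $Q_p$ does not depend on $\epsilon$, so we may let $\epsilon\downarrow0$. For each $T$, some model in the mixture attains at least the mixture average. This proves (4.1) with $\nu=\ell_T\pi$.

For general $\pi$, choose finitely supported $\pi_j$ that match its moments of orders $0,\dots,\max(j,k)$. Then $\pi_j\to\pi$ weakly and $U_k(\pi_j)=U_k(\pi)$. Apply the preceding argument to each $\pi_j$, and let $j=j_T\to\infty$ slowly enough. This gives an $(\ell_T,\pi)$-sequence satisfying (4.1).

Jensen's inequality gives the bound on $\mathbb E|I|$. If $|I|\le(1-\epsilon)2z\sqrt{H_{k,T}}$ with probability tending to one, the left side of (4.1) would be at most $\Psi((1-\epsilon)z)<1-\alpha$. This is a contradiction. ∎

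**Proof of Theorem 2(b).** Under $P_T$, the variables $e_t=\Sigma^{-1/2}x_t$ and $(y_{t+h}-w'x_t)/\sigma$ are independent and standard normal. Let $\kappa=c_1\min\{1,r_1\}$ with $0<c_1\le1/2$. Keep the law of $x_t$, and consider the alternatives

$$y_{t+h}=w'x_t+\sigma\big(\sqrt\kappa\,\theta'e_t+\sqrt{1-\kappa}\,e_{0t}\big),$$

where $\theta\in\mathbb R^N$ is a unit vector and $e_{0t}$ is independent standard normal noise. These models belong to $\mathcal P_T$, since every linear function of $x_t$ has the form $\beta'F_t+\gamma'\varepsilon_t$. Let $Q$ be their mixture over uniform $\theta$.

Under both $P_T$ and $Q$, the joint law of the standardized variables is invariant under a common rotation of the $e_t$. As in Lemma 6, it suffices to compare the standardized target vector and the Gram matrix. Lemma 5 with $k=0$, $q=1$, $\xi_1=1$ and $m=N-1$ gives

$$\mathrm{TV}(P_T,Q)\le C\kappa/r_1\le Cc_1.$$

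By honesty, under $Q$ the interval contains both $w'x_*$ and $w'x_*+\sigma\sqrt\kappa\,\theta'e_*$ with probability at least $1-2\alpha-Cc_1-o(1)$. Since $\theta'e_*$ is standard normal, these points are at least $c_1\sigma\sqrt\kappa$ apart with probability at least $1-c_1$. Transferring back to $P_T$ gives

$$P_T\big(|I|^2\ge c_1^3\sigma^2\min\{1,r_1\}\big)\ge1-2\alpha-Cc_1-o(1).$$

Take $c_1$ small enough that $Cc_1\le\epsilon$. ∎

### A4 Proofs of Theorem 4(c) and the Corollaries

**Proof of Theorem 4(c).** The vectors in the span are $g=q(\Sigma_\perp)w$, where $q$ is a polynomial of degree at most $k/2$ with $q(0)=0$. For such a vector,

$$2g'd-g'\Sigma_\perp g=\int(2q-q^2)\,d\nu.$$

The integrand is at most one, has degree at most $k$, and vanishes at zero. Its integral is thus the same for every measure with the same moments of orders $1,\dots,k$ as $\nu$, and is at most the mass of each of them. So the maximum is at most $L_k(\nu)$.

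Conversely, Gauss quadrature for $\lambda\,d\nu(\lambda)$ gives a measure with at most $k/2$ atoms in $[a,b]$ and the same moments of orders $0,\dots,k-1$. Dividing it by $\lambda$ gives a measure with the same moments of orders $1,\dots,k$ as $\nu$. Choose $q$ equal to one at its atoms. The integral then equals its mass, which is at least $L_k(\nu)$. ∎

**Proof of Corollary 3.1.** If $\pi^*$ has the same moments of orders $1,\dots,k$ as the probability measure $\pi$, Lemma 4 gives

$$(1-\epsilon_k)\,m_0(\pi^*)\le\int q_k\,d\pi^*=\int q_k\,d\pi\le1+\epsilon_k.$$

Item 2 of that lemma shows that equality is attained. Finally, $(1+\epsilon_k)/(1-\epsilon_k)=\coth^2(k\operatorname{artanh}\sqrt{a/b})$. ∎

**Proof of Corollary 4.1.** The claimed limit is $\epsilon_k/(1+\epsilon_k)$.

For the upper bound, take $\hat w=0$, so that $\tilde\nu=\nu$. Let $\omega$ grow slowly enough that $\omega^{k/2}r_k\to0$. By Lemma 3, substituting $\hat m_1,\dots,\hat m_k$ for the moments gives a uniformly consistent estimator $\hat A$ of $A=\int q_k\,d\nu$. Since $|A-\ell|\le\epsilon_k\ell$ and $\ell\le1$,

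$$\Big|\frac{A+\epsilon_k}{1+\epsilon_k}-\ell\Big|\le\frac{\epsilon_k}{1+\epsilon_k}.$$

The estimator $(\hat A+\epsilon_k)/(1+\epsilon_k)$, truncated to $[0,1]$, therefore attains the limit.

For the lower bound, scale the two measures of Lemma 4 so that the larger mass is $1-\epsilon$. Their masses differ by $2(1-\epsilon)\epsilon_k/(1+\epsilon_k)$. Since $r_{k+1}\to\infty$, Lemma 6 shows that the corresponding mixtures have total variation distance tending to zero. Under one of them, any estimator has expected error at least half this difference, up to $o(1)$. Let $\epsilon\downarrow0$. ∎
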